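# The cost of not knowing the lane-choice model in dynamic pricing of high-occupancy-toll lanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An operator who knows how drivers choose lanes, and who measures the arriving demand, can keep high-occupancy-toll (HOT) lanes full and free of queues. We ask how much must be lost when the lane-choice model is unknown. Traffic follows two point queues, the price is updated $N$ times at spacing $\Delta t$ during a fixed congested period, and demands and flows are measured exactly. Drivers have values of time and lane preferences with an unknown joint distribution. We assume that the choice function is Hölder continuous, with a fixed exponent below one, and that the price range is wide enough. The loss is the unused HOT capacity plus the HOT queue, summed over all intervals.

The answer depends on the probability $\kappa$ that two drivers exchange order in willingness to pay as the time saving varies. When demands may change in every interval, the smallest worst-case loss lies between constant multiples of $\Delta t[\ln N+(\kappa N)^{1/4}]$ and $\Delta t[\ln N+(\kappa N)^{1/4}(\ln N)^{3/4}]$. One feedback scheme attains the upper bound without knowing $\kappa$. The general lane-choice model of Jin, Wang and Lou corresponds to $\kappa=0$, where the order is exactly $\Delta t\ln N$. Any fixed $\kappa>0$ raises the order to $\Delta t^{3/4}$, up to a logarithmic factor. With constant demands above capacity, the same scheme loses $O(\Delta t\ln N)$ at almost every demand level, whatever the value of $\kappa$.

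## 1 Introduction

High-occupancy-toll (HOT) lanes sell the capacity left over by high-occupancy vehicles (HOVs) to single-occupancy vehicles (SOVs). The operator wants these lanes to be fully used and to carry no queue. The price that achieves both goals depends on the demand, on the delay in the general purpose (GP) lanes, and on the drivers' preferences. The first two can be measured. The third has to be learned from the response to earlier prices, and each wrong price either wastes capacity or creates a queue.

In (Yin and Lou, 2009; Wang et al., 2024), drivers follow a logit model whose parameters are estimated online. In (Gardner et al., 2013), values of time (VOTs) are heterogeneous, but their distribution is known. In (Jin et al., 2024), neither the type of model nor its parameters are known. That study observes that, in both the logit and user equilibrium models, the price attracting a given share of SOVs is affine in the time saving. It takes this property as a general lane-choice model and builds a controller on it. The stability analysis concerns constant demands and an approximation near equilibrium, and it does not bound what is lost along the way. The affine property also need not hold when the two examples are combined, as in a mixed logit model.

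Learning costs have been quantified in other settings. In (Jalota et al., 2023), network tolls for randomly redrawn users attain regret and capacity violation of order $\sqrt N$, with fixed travel times. In (Lykouris et al., 2025), a seller maximizes revenue from finitely many unknown buyer types using individual purchase decisions. Online prediction from exact feedback is bounded through metric entropy in (Doron-Arad et al., 2026), and online estimation of linear queries is studied in (Shen et al., 2026). Prediction differs from pricing because a predictor is handed its queries. A HOT operator chooses the price, influences the time saving, and may experiment with both.

In this study we determine the unavoidable loss in the traffic system of (Jin et al., 2024), up to a logarithmic factor. We assume exact measurements, including the current demands, together with a Hölder continuous choice function and an adequate price range. Each driver's willingness to pay is a line as a function of the time saving, and $\kappa$ is the probability that the lines of two drivers cross. There are three findings.

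1. The affine model corresponds to $\kappa=0$. With arbitrary time-varying demands in fixed ranges, its worst-case loss has order exactly $\Delta t\ln N$.
2. Crossing adds a loss of order $\Delta t(\kappa N)^{1/4}$, within a factor $(\ln N)^{3/4}$. No scheme avoids this in the worst case, even if it is randomized and knows all future demands.
3. With constant demands above capacity, the loss is $O(\Delta t\ln N)$ at almost every demand level. The constant depends on that level and on the population.

Several tools come from elsewhere. The exponent $1/4$ is familiar from the discrepancy of halfplanes (Alexander, 1990; Matoušek, 1995). Comparing each halfplane with a similar one is the idea behind spanning trees with low crossing number (Chazelle and Welzl, 1989). The multiplicative update is from (Cesa-Bianchi et al., 2007). The lower bounds use a multiscale construction in the spirit of (Long, 2000) and the smoothing argument of (Ingham, 1936). Our contributions are the dependence on $\kappa$, a scheme that adapts to it, and lower bounds for the closed loop.

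Section 2 sets up the queues and the loss, and Section 3 the lane-choice models. Section 4 states the main theorem and the pricing scheme. Section 5 proves the upper bounds, Section 6 constructs the worst cases, and Section 7 lists what remains open.

## 2 Variables, traffic flow model, and loss

### 2.1 Variables

The study period $[0,T]$ consists of $N$ intervals of length $\Delta t=T/N$. For interval $n$ we use the following notation.

- $q_1(n)$ and $q_2(n)$ are the HOV and SOV demands.
- $C_1$ and $C_2$ are the HOT and GP capacities, and $c_0=1/C_1+1/C_2$.
- $\lambda_1(n)$ and $\lambda_2(n)$ are the two queues at the start of the interval, with $\lambda_1(1)=0$.
- $w_n=\lambda_2(n)/C_2-\lambda_1(n)/C_1$ is the time saving.
- $u_n$ is the price, and $p_n$ is the share of SOVs that pay it.
- $r_n=(C_1-q_1(n))/q_2(n)$ is the *ideal share*, and $\zeta_n=q_2(n)(r_n-p_n)$ is the residual capacity.

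If $p_n=r_n$ throughout, the time saving is
$$\bar w_n=\frac1{C_2}\Big[\lambda_2(1)+\Delta t\sum_{j<n}\big(q_1(j)+q_2(j)-C_1-C_2\big)\Big],$$
as long as this quantity stays positive.

We choose units so that prices lie in $[0,1]$ and the relevant time savings form an interval $W=[w_-,w_+]$ of length one, with $w_->0$. Fix $0<q_-<q_+$, $0<r_-<r_+<1$, and $h>0$. A demand pattern, including its initial GP queue, is *admissible* if for all $n$
$$q_1(n)\ge0,\quad q_2(n)\in[q_-,q_+],\quad r_n\in[r_-,r_+],\quad \bar w_n\in[w_-+h,\,w_+-h].$$

We assume that these ranges allow a steadily growing GP queue. That is, there is $w_0>0$ with $w_0T\le1-2h$ such that, for every $r\in[r_-,r_+]$,
$$q_2=\frac{C_2(1+w_0)}{1-r}\in[q_-,q_+],\qquad q_1=C_1-rq_2\ge0. \tag{1}$$
Every sequence $r_n\in[r_-,r_+]$ then arises from an admissible pattern with $\bar w_n=w_-+h+w_0(n-1)\Delta t$. The constant demands simulated in (Jin et al., 2024) have the form (1) with $r=w_0=1/3$.

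### 2.2 Point queues and loss

We use the discrete point queue model of (Jin et al., 2024):
$$\begin{aligned}
\lambda_1(n+1)&=\max\{0,\ \lambda_1(n)-\zeta_n\Delta t\},\\
\lambda_2(n+1)&=\max\{0,\ \lambda_2(n)+(q_1(n)+q_2(n)-C_1-C_2+\zeta_n)\Delta t\}.
\end{aligned} \tag{2}$$
The HOT capacity left unused in interval $n$ is $U_n=\max\{0,\zeta_n\Delta t-\lambda_1(n)\}$. The *loss*, measured in vehicles, counts failures of both operating goals:
$$J=\sum_{n=1}^NJ_n,\qquad J_n=U_n+\lambda_1(n+1)=|\zeta_n\Delta t-\lambda_1(n)|.$$
Since $\lambda_1(n)\le J_{n-1}$ for $n\ge2$, we have
$$|p_n-r_n|\le\frac{J_n+\lambda_1(n)}{q_-\Delta t},\qquad \sum_n|p_n-r_n|\le\frac{2J}{q_-\Delta t}. \tag{3}$$

**Lemma 2.1.** *For admissible demands:*

*(a) if $c_0\sum_{j<n}J_j\le h$, then $w_n\in W$;*

*(b) $w_{n+1}-w_n\ge\bar w_{n+1}-\bar w_n-c_0q_+\Delta t\max\{0,p_n-r_n\}$.*

*Proof.* (a) For $l\le n$, put $Z_l=\sum_{j<l}\zeta_j\Delta t=\sum_{j<l}U_j-\lambda_1(l)$. Both $|Z_l|$ and $\lambda_1(l)$ are at most $h/c_0$. Hence $C_2\bar w_l+Z_l>0$, and induction in (2) gives $\lambda_2(l)=C_2\bar w_l+Z_l$. Thus $|w_n-\bar w_n|=|Z_n/C_2-\lambda_1(n)/C_1|\le h$.

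(b) By (2), the increment of $\lambda_2$ is at least $C_2(\bar w_{n+1}-\bar w_n)+\zeta_n\Delta t$. The increment of $\lambda_1$ is at most $\max\{0,-\zeta_n\}\Delta t$. ∎

## 3 Lane-choice models

### 3.1 Populations and their crossing probability

A driver is a pair $x=(a,b)$. Here $a\ge0$ is the VOT, and $b\in\mathbb R$ is the value of the HOT lanes apart from the time saved. The driver's willingness to pay is $V_x(w)=aw+b$. A *population* is a probability distribution $\mu$ of drivers. It gives the lane-choice model
$$p_n=G(u_n,w_n),\qquad G(u,w)=\mu(H(u,w)),\qquad H(u,w)=\{x:V_x(w)>u\}.$$
The logit model has constant $a$ and logistic $b$. The user equilibrium model has $b=0$. The mixed logit model has a random $a$ and an independent logistic $b$. We allow any dependence between $a$ and $b$.

Fix $L\ge16$ and $\beta\in(0,1)$. We require
$$|G(u,w)-G(u',w')|\le L(|u-u'|+|w-w'|)^\beta\quad\text{on }\mathbb R\times W, \tag{4}$$
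$$G(0,w)\ge r_+,\qquad G(1,w)\le r_-/2\qquad\text{for }w\in W. \tag{5}$$
Every Lipschitz model satisfies (4) for a suitable $L$. Condition (5) says that the lowest price fills the HOT lanes and the highest price drains them. An operator who knows $G$ can therefore solve $G(u_n,w_n)=r_n$ and obtain $J=0$.

For independent drivers $x$ and $y$, define the *crossing probability*
$$\kappa(\mu)=\Pr\big[(V_x(w_-)-V_y(w_-))(V_x(w_+)-V_y(w_+))<0\big].$$
Let $\mathcal P(\kappa)$ be the set of populations that satisfy (4), (5), and $\kappa(\mu)\le\kappa$.

The *rank* $\rho_x(w)=G(V_x(w),w)$ is the share of drivers willing to pay more than $x$. By (4), $V_x(w)$ has no atoms. So for each $w\in W$, ties have probability zero and the rank is uniform on $[0,1]$.

The next lemma identifies the general model of (Jin et al., 2024) with the absence of crossings.

**Lemma 3.1.** *Suppose that, for $w\in W$, the price attracting the share $p$ is $A(p)w+B(p)$, that $A\ge0$, and that this price strictly decreases in $p$. Then the model is generated by a population with $\kappa(\mu)=0$. Conversely, if $\mu\in\mathcal P(0)$, then for almost every $p\in(0,1)$ there is a line $u=Aw+B$ along which $G=p$ on $W$.*

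*Proof.* Take $x=(A(p),B(p))$ with $p$ uniform on $(0,1)$. This population generates the model, and its lines are ordered by $p$ throughout $W$.

Conversely, if $\kappa(\mu)=0$, almost every driver is crossed by almost no other driver. Such a driver has a constant rank on $W$, so $G$ is constant along that driver's line. The ranks are uniform, so almost every $p$ occurs. ∎

A mixed logit model with nonconstant VOT has $\kappa(\mu)>0$. Indeed, drivers $(a,b)$ and $(a',b')$ cross exactly when $b-b'$ falls in a certain interval of length $|a-a'|$, and $b-b'$ has a positive density.

### 3.2 Turnover of paying drivers

For $s\in[0,1]$, let $H^s(w)=\{x:\rho_x(w)<s\}$ be the share $s$ of drivers most willing to pay. Put
$$d_s(w,w')=\mu\big(H^s(w)\triangle H^s(w')\big),$$
where $\triangle$ denotes symmetric difference. The sets $H^s(w)$ and $H(u,w)$ are nested, and their measures are $s$ and $G(u,w)$. The triangle inequality therefore gives, for every $s$,
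$$\mu\big(H(u,w)\triangle H(u',w')\big)\le|G(u,w)-s|+d_s(w,w')+|G(u',w')-s|. \tag{6}$$

Divide $W$ into $2^k$ equal cells, and add the values of $d_s$ between the endpoints of each cell. The sum is nondecreasing in $k$. We call its limit $\tau(s)$ the *turnover* at share $s$. It measures how much the set of paying drivers changes as $w$ sweeps through $W$ with the share held at $s$.

**Lemma 3.2.** *Under (4), $\int_0^1\tau(s)\,ds\le\kappa(\mu)$.*

*Proof.* For $w,w'\in W$,
$$\int_0^1d_s(w,w')\,ds=\mathbb E|\rho_x(w)-\rho_x(w')|\le\Pr[V_x-V_y\text{ has opposite signs at }w\text{ and }w'].$$
An affine function changes sign at most once. So the right-hand sides add up to $\kappa(\mu)$ over the cells of a partition of $W$. Monotone convergence completes the proof. ∎

## 4 Control problem and its solution

### 4.1 The smallest worst-case loss

A *pricing scheme* is a measurable, possibly randomized rule for choosing $u_n\in[0,1]$. It may use the demands and queues up to interval $n$, and all earlier prices and shares. It knows $N$ and the fixed constants above, but not $\mu$. Define
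$$J_N^*(\kappa)=\inf_{\text{schemes}}\ \sup_{\mu\in\mathcal P(\kappa),\ \text{admissible demands}}\mathbb E J.$$

From now on, $c$, $C$, and $N_0$ denote positive constants that may change from line to line. They depend only on $C_1,C_2,T,q_\pm,r_\pm,h,w_0,L$, and $\beta$.

**Theorem 4.1.** *Under the assumptions of Sections 2 and 3, for all $N\ge N_0$ and $\kappa\in[0,1]$,*
$$c\,\Delta t\big[\ln N+(\kappa N)^{1/4}\big]\ \le\ J_N^*(\kappa)\ \le\ C\,\Delta t\big[\ln N+(\kappa N)^{1/4}(\ln N)^{3/4}\big].$$
*The upper bound is attained by a deterministic scheme that does not use $\kappa$. The lower bound holds even if $\kappa$ and the whole demand pattern are known in advance.*

The proof occupies Sections 5 and 6.

### 4.2 A feedback method

The share that makes $J_n=0$ is
$$s_n=r_n-\frac{\lambda_1(n)}{q_2(n)\Delta t}.$$
If $s_n<r_-/2$, we call $n$ a *clearing interval* and set $u_n=1$. Otherwise we call $n$ a *step*. At a step, $s_n\in[r_-/2,r_+]$, the *error* is $e_n=p_n-s_n$, and $J_n=q_2(n)\Delta t|e_n|$.

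At steps, the price is computed from a synthetic population. Let $M$ be the smallest power of two with $L(2/M)^\beta\le1/N$, and put $\Lambda=4\ln(M+1)$. Then $M\ge32N$ and $\Lambda\le C\ln N$. Place a grid of spacing $1/M$ on $[0,1]\times W$.

Two drivers have the same *type* if they make the same choice at every grid point. The grid points define $(M+1)^2$ lines in the $(a,b)$-plane, and these lines form at most $(M+1)^4$ open cells. Lowering $b$ slightly moves any driver into an open cell without changing the type. Hence there are at most $e^\Lambda$ types. We also regard $\mu$ as a distribution on types.

The steps are grouped into *runs*. Each run has a gain $\eta\le1/2$ and uses one of two reference rules, A or B. It starts with the uniform distribution $\nu$ on types and uses only its own observations. Let $K\ge1$ be the smallest power of two with $K\ge N\eta^2/\Lambda$. Step $n$ proceeds as follows.

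1. **Price.** Round $w_n$ to the nearest grid value $\hat w_n$. Charge the largest grid price $u_n$ with $\nu(H(u_n,\hat w_n))\ge s_n$. If there is none, charge zero.

2. **Observation.** Observe $p_n$. Put $H_n=H(u_n,\hat w_n)$ if $e_n\le0$, and $H_n=H(u_n+1/M,\hat w_n)$ if $e_n>0$.

3. **Reference.** Choose an earlier step $j(n)$ of the run. At the first step, put $H_{j(n)}=\emptyset$ instead.
   - *Rule A.* Let $I_n$ be the shortest dyadic subinterval of $[0,1]$, of length at least $1/K$, that contains $p_n$ and an earlier share. Among earlier steps $j$ with $p_j\in I_n$, choose one that minimizes $|\hat w_j-\hat w_n|$. Dyadic intervals are half-open, except that those ending at 1 are closed.
   - *Rule B.* Choose the preceding step.

4. **Update.** Put $g_n=\operatorname{sgn}(e_n)(\mathbf 1_{H_n}-\mathbf 1_{H_{j(n)}})$, and let $\nu'$ be the distribution proportional to $(1+\eta g_n)\nu$. Replace $\nu$ by the distribution $\nu^+$ that minimizes the relative entropy $\mathrm{KL}(\nu^+\|\nu')$ subject to
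$$|\nu^+(H_j)-p_j|\le1/N\quad\text{for all steps }j\le n\text{ of the run}. \tag{7}$$

A run ends as soon as its total error $E=\sum|e_n|$ exceeds $8\Lambda/\eta$. Successive runs use
$$(\eta,\text{rule})=(\tfrac12,\mathrm A),\ (\tfrac12,\mathrm B),\ (\tfrac14,\mathrm A),\ (\tfrac14,\mathrm B),\ \dots$$
Each update is a convex program whose size is polynomial in $N$.

The synthetic population already reproduces the share at the reference step. A new error must therefore come from drivers who choose differently at the two steps, and these are the drivers that $g_n$ reweights. Lemma 3.2 will show that there are few of them.

## 5 Loss of the closed-loop system

Throughout this section, $\mu$ satisfies (4) and (5), the demands are admissible, and $\kappa=\kappa(\mu)$. The three lemmas apply to any initial part of the study period in which $w_n\in W$. Theorem 5.4 shows that this is the whole period.

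### 5.1 Time-varying demands

**Lemma 5.1.** *The HOT queue never exceeds $q_+\Delta t$. A step $n$ and the clearing intervals directly following it lose at most $C\Delta t|e_n|$ in total.*

*Proof.* The first interval is a step. After any step,
$$\lambda_1(n+1)\le J_n\le q_+\Delta t|e_n|\le q_+\Delta t.$$
Put $c_1=q_-r_-/2$. In a clearing interval the queue exceeds $c_1\Delta t$, and by (5) the residual capacity lies in $[c_1,q_+]$. So the queue falls by at least $c_1\Delta t$, and the interval loses at most $q_+\Delta t$. At most $q_+|e_n|/c_1$ such intervals can follow step $n$. ∎

**Lemma 5.2.** *At any stage of a run, under either rule,*
$$E\le3+\frac\Lambda\eta+\eta D,\qquad\text{where }D=\sum_n\mu(H_n\triangle H_{j(n)}).$$

*Proof.* If $e_n>0$, then $u_n<1$ by (5). Thus $H_n$ corresponds to a grid point, and $\nu(H_n)<s_n$ by the choice of $u_n$.

If $e_n<0$, the price was not the default value zero, because $G(0,w_n)\ge s_n$. Thus $\nu(H_n)\ge s_n$.

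In all cases, (4) gives $|\mu(H_n)-p_n|\le1/N$. So $\mu$ satisfies (7), and $|\mu(H_{j(n)})-\nu(H_{j(n)})|\le2/N$. Together these facts give
$$\mathbb E_\mu g_n-\mathbb E_\nu g_n\ge|e_n|-3/N.$$

We use the following result of (Csiszár, 1975). If $\nu^+$ minimizes $\mathrm{KL}(\cdot\|\nu')$ over a closed convex set containing $\mu$, then $\mathrm{KL}(\mu\|\nu^+)\le\mathrm{KL}(\mu\|\nu')$. Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$,
$$\begin{aligned}
\mathrm{KL}(\mu\|\nu^+)&\le\mathrm{KL}(\mu\|\nu)-\mathbb E_\mu\ln(1+\eta g_n)+\ln(1+\eta\mathbb E_\nu g_n)\\
&\le\mathrm{KL}(\mu\|\nu)-\eta(|e_n|-3/N)+\eta^2\mu(H_n\triangle H_{j(n)}).
\end{aligned}$$
In particular, the relative entropy stays finite, so every update is well defined. It is at most $\Lambda$ initially and is never negative. Summing over the steps proves the lemma. ∎

**Lemma 5.3.** *At any stage of a run with rule A, $D\le\Lambda+2N/K+2K\Lambda\kappa$.*

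*Proof.* The first step contributes at most one. For every other step, average (6) over $s\in I_n$:
$$\mu(H_n\triangle H_{j(n)})\le\frac2N+2|I_n|+\frac1{|I_n|}\int_{I_n}d_s(\hat w_n,\hat w_{j(n)})\,ds. \tag{8}$$

A dyadic interval longer than $1/K$ serves as $I_n$ at most once, because afterwards both of its halves contain a share. Hence
$$\sum_n|I_n|\le N/K+\log_2K.$$

Now fix a dyadic interval $I$ and a cell of the grid on $W$. Consider the steps with $I_n=I$ whose segment between $\hat w_n$ and $\hat w_{j(n)}$ contains that cell. Let $n<n'$ be two such steps. Both ends of the segment of $n$ are available as references for $n'$. The point $\hat w_{n'}$ must lie inside that segment, since otherwise its nearest reference would be on its own side of the cell. The segment of $n'$ is therefore at most half as long as that of $n$.

These segments have lengths between $1/M$ and 1, so there are at most $1+\log_2M\le\Lambda$ of them. The triangle inequality for $d_s$ gives
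$$\sum_{n:\,I_n=I}d_s(\hat w_n,\hat w_{j(n)})\le\Lambda\tau(s).$$
By Lemma 3.2, the intervals of length $2^{-k}$ contribute at most $2^k\Lambda\kappa$ to the sum of the last terms in (8). Adding over $2^k\le K$, we obtain
$$D\le3+2\log_2K+2N/K+2K\Lambda\kappa.$$
Finally, $3+2\log_2K\le\Lambda$, because $K\le M$ and $M\ge32$. ∎

**Theorem 5.4.** *For $N\ge N_0$, the scheme of Section 4.2 keeps every $w_n$ in $W$, and*
$$J\le C\Delta t\big[\ln N+(\kappa N)^{1/4}(\ln N)^{3/4}\big].$$

*Proof.* First consider an initial period in which $w_n\in W$. We have $N\eta^2/\Lambda\le K\le1+2N\eta^2/\Lambda$. For a run with rule A, Lemmas 5.2 and 5.3 give
$$E\le3+\frac{3\Lambda}\eta+3\eta\Lambda+4\eta^3\kappa N\le\frac{4\Lambda}\eta+4\eta^3\kappa N.$$
Such a run never ends if $\eta^4\kappa N\le\Lambda$. The first gain $2^{-i}$ with this property satisfies $2^i\le2\max\{1,(\kappa N/\Lambda)^{1/4}\}$.

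Every run has total error at most $8\Lambda/\eta+1\le9\Lambda/\eta$, and each gain is used at most twice. The sum of all errors is therefore at most
$$36\Lambda\,2^i\le72\max\{\Lambda,\ \Lambda^{3/4}(\kappa N)^{1/4}\}. \tag{9}$$
Lemma 5.1 gives the stated bound on this initial period.

The bound tends to zero as $N\to\infty$, uniformly in $\kappa$. For $N\ge N_0$, Lemma 2.1(a) therefore places the next time saving in $W$. Induction from $w_1=\bar w_1$ completes the proof. ∎

### 5.2 Constant demands

**Theorem 5.5.** *Suppose that the demands are constant, with ideal share $r$ and $q_1+q_2-C_1-C_2\ge C_2w_0$. For $N\ge N_0$, the same scheme satisfies*
$$J\le C(1+\tau(r))\,\Delta t\ln N.$$
*The turnover $\tau(r)$ is finite for almost every $r$. For each $\varepsilon>0$, it is at most $\kappa/\varepsilon$ outside a set of shares of Lebesgue measure at most $\varepsilon$.*

*Proof.* The claims about $\tau$ follow from Lemma 3.2. Assume $\tau(r)<\infty$, and consider a run with rule B and current total error $E$. By Lemma 5.1 and (3), the intervals from its first step to its current step satisfy
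$$\sum|p_n-r|\le C(E+1).$$

By Lemma 2.1(b), the time saving can decrease only when $p_n-r>w_0/(c_0q_+)$. This happens at most $C(E+1)$ times. Upward and downward passages through a grid cell alternate, so the sequence $\hat w_n$ passes through each cell at most $C(E+1)$ times.

Applying (6) with $s=r$ now gives $D\le C'(1+\tau(r))(E+1)$ for a constant $C'\ge1$. If $\eta\le1/[2C'(1+\tau(r))]$, Lemma 5.2 yields
$$E\le7+2\Lambda/\eta\le8\Lambda/\eta,$$
and the run never ends. As in (9), the sum of all errors is at most $C(1+\tau(r))\Lambda$. Lemma 5.1 completes the proof. ∎

## 6 Worst-case examples

In each example we fix a demand pattern of the form (1) and draw the population at random. It suffices to bound the average loss of every deterministic scheme, since we can condition on the random choices of a randomized one. We write $v=w-w_-$.

### 6.1 A common value of time

**Theorem 6.1.** *For $N\ge N_0$, $J_N^*(0)\ge c\,\Delta t\ln N$.*

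*Proof.* **Population.** Define $\omega\in(0,1)$ by $(1-\omega)/4=4^{-1/\beta}$. Repeatedly divide the share interval $[0,1]$ into four equal parts. Give each resulting interval $I$, including $[0,1]$, an independent uniform sign $\xi_I$.

Assign price intervals $Q(I)$ recursively, starting from $Q([0,1])=[0,1/2]$. The four children of $I$, in decreasing order of share, receive consecutive parts of $Q(I)$ in the proportions
$$\frac{1+\omega\xi_I}4,\quad\frac{1+\omega\xi_I}4,\quad\frac{1-\omega\xi_I}4,\quad\frac{1-\omega\xi_I}4.$$
This defines a continuous decreasing function $S$ with $S(Q(I))=I$. Extend it by 1 to the left and by 0 to the right.

A price interval at depth $k$ has length at least $4^{-k/\beta}/2$. For distinct $t,t'\in[0,1/2]$, choose $k$ with $4^{-(k+1)/\beta}<2|t-t'|\le4^{-k/\beta}$. Two intervals at depth $k$ cover the segment between $t$ and $t'$. Hence
$$|S(t)-S(t')|\le2\cdot4^{-k}\le16|t-t'|^\beta.$$

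Let all drivers have VOT $1/2$, and let $\Pr[V_x(w_-)>t]=S(t)$. Then $G(u,w)=S(u-v/2)$, and the population belongs to $\mathcal P(0)$.

**Demand.** Fix one of the share intervals $I_0\subset[r_-,r_+]$. List its descendants generation by generation, for $k=0,\dots,\lfloor\log_4N\rfloor-1$. Let $r_n$ be the midpoint of the $n$th interval in the list, and put $r_n=r_+$ afterwards.

**Loss.** Write $t_n=u_n-v_n/2$, so that $p_n=S(t_n)$. Let $I$ be the $n$th listed interval. Call it *fresh* if no earlier $t_l$ lies in the interior of $Q(I)$.

Changing $\xi_I$ changes $S$ only in that interior. So, with the other signs fixed, freshness does not depend on $\xi_I$. When $I$ is fresh, $t_n$ does not depend on $\xi_I$ either.

The two possible positions of $S^{-1}(r_n)$ are $\omega|Q(I)|$ apart. For at least one sign, $t_n$ therefore misses $S^{-1}(r_n)$ by at least $\omega|Q(I)|/2$. Choose $k_0$ with $2^{-k_0}\le\omega/2$. Each subdivision at least halves the price intervals, so the missed segment contains the price interval of a descendant $k_0$ generations below $I$. For that sign,
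$$|p_n-r_n|\ge4^{-k_0}|I|.$$

Let $F_k$ be the expected sum of $|p_n-r_n|$ over generation $k$, whose intervals have length $\ell=4^{-k}|I_0|$. Prices from earlier generations spoil the freshness of fewer than $4^k/3$ of these intervals. A price from generation $k$ spoils at most one other interval, and if it does, its own deviation is at least $\ell/2$. Consequently,
$$F_k\ge\frac{4^{-k_0}\ell}2\Big(\frac23\,4^k-\frac{2F_k}\ell\Big)=4^{-k_0}\Big(\frac{|I_0|}3-F_k\Big).$$
Thus $F_k\ge c$. Summing over the generations and using (3) proves the theorem. ∎

### 6.2 Many classes with different values of time

For the second example we need random models whose values at separated points are hard to predict from one another. Let $0<\theta\le1$, and take integers $R\ge2$ and $m\ge\max\{2,\theta R\}$. With independent standard normal coefficients, define
$$X_j(t)=\sum_{k=R}^{2R-1}(\xi_{jk}\cos kt+\xi'_{jk}\sin kt),\qquad Y(u,v)=\frac1m\sum_{j=1}^mX_j\Big(u-\frac{\theta j}mv\Big). \tag{10}$$
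For $z=(u,v)$, put $\|z\|=\max\{|u|,\theta|v|\}$.

**Lemma 6.2.** *There are absolute constants $\Gamma\ge1$ and $c>0$ with the following property. If points $z_l\in[0,1]^2$ have pairwise distances at least $\Gamma/R$, then all eigenvalues of the covariance matrix of $(Y(z_l))_l$ are at least $cR/m$.*

*Proof.* Fix a smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. For real numbers $\alpha_l$,
$$m^2\operatorname{Var}\sum_l\alpha_lY(z_l)=\sum_{j,k}\Big|\sum_l\alpha_le^{\mathrm ik(u_l-\theta jv_l/m)}\Big|^2\ge\sum_{l,l'}\alpha_l\alpha_{l'}\Psi(z_l-z_{l'}),$$
where
$$\Psi(u,v)=\sum_{j,k}\chi(j/m)\,\chi(k/R-1)\,e^{\mathrm ik(u-\theta jv/m)}.$$
The diagonal value satisfies $\Psi(0)\ge mR/9$. Three summations by parts give, for integers $n\ge2$,
$$\Big|\sum_k\chi(k/n)e^{\mathrm ikt}\Big|\le Cn(n|t|)^{-3}\qquad(0<|t|\le2).$$

Let $z=(u,v)\in[-1,1]^2$ be nonzero. If $|u|\ge2\theta|v|$, apply this estimate to the sum over $k$, with $t=u-\theta jv/m$. Here $\|z\|/2\le|t|\le2$. Otherwise apply it to the sum over $j$, with $t=-k\theta v/m$. Here $|t|\le2$ and $m|t|\ge R\|z\|/2$. In both cases,
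$$|\Psi(z)|\le CmR(R\|z\|)^{-3}.$$

The points $(Ru_l,R\theta v_l)$ are $\Gamma$-separated in the plane. At most $C4^i$ of them lie within distance $2^i\Gamma$ of a given one. The absolute off-diagonal entries in each row therefore add up to at most $CmR\Gamma^{-3}$. For large $\Gamma$ this is at most $mR/18$, and diagonal dominance proves the lemma. ∎

A scheme might deliberately charge a few wrong prices and extract a great deal of information from the exact responses. To limit this, we add a second, much finer perturbation to the population.

**Theorem 6.3.** *If $N\ge N_0$, $\kappa\le1$, and $\kappa N\ge(\ln N)^4$, then $J_N^*(\kappa)\ge c\,\Delta t(\kappa N)^{1/4}$.*

*Proof.* **Parameters and demand.** Put
$$\gamma=\min\Big\{\frac{r_-}8,\ r_+-r_-,\ \frac{1-r_+}4,\ \frac{w_0}{8c_0q_+}\Big\},\qquad\theta=\gamma\kappa,\qquad P=\big\lceil\sqrt{N/\theta}\,\big\rceil.$$
For large $N$ we have $\theta N\ge1$. The demand pattern is (1) with
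$$r_n=r_+-\gamma\,\frac{n\bmod P}P.$$

Let $\Gamma_1=\Gamma\max\{8/\gamma,\,2/(w_0T)\}$. Take two independent families of the form (10): a coarse family $(X_j,Y)$ and a fine family $(\tilde X_j,\tilde Y)$. Their parameters and amplitudes are
$$\begin{aligned}
R&=\lceil\Gamma_1P\rceil,&m&=\lceil\theta R\rceil,&\sigma&=R^{-3/2},\\
\tilde R&=\lceil\Gamma_1N/\theta\rceil,&\tilde m&=\lceil\theta\tilde R\rceil,&\tilde\sigma&=N^{-6}.
\end{aligned}$$
Up to constant factors, $R$ is $\sqrt{N/\theta}$ and $m$ is $\sqrt{\theta N}$. In particular, $mR\le CN$. Also $\tilde R\le CN^2$ and $\tilde m\le CN$.

**An event of sufficient probability.** Let $\mathcal A$ be the event that all the derivatives $\sigma X_j'$ and $\tilde\sigma\tilde X_j'$ are bounded in absolute value by $\gamma/4$. We claim that
$$\Pr(\mathcal A)\ge e^{-CN}. \tag{11}$$

Bernstein's inequality gives $\sup|f'|\le2R\sup|f|$ for a trigonometric polynomial $f$ of degree at most $2R$. Hence $\sup|X_j'|$ is at most twice its maximum over $13R$ equally spaced points of a period. At each such point, $\sigma X_j'$ has variance at most 4.

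For any centered normal vector $(Z_i)$, we have $\Pr(|Z_i|\le t\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le t)$ (Šidák, 1967). Taking $t=\gamma/8$, the coarse conditions hold with probability at least $c^{13mR}\ge e^{-CN}$.

For the fine family, $\mathbb E\max_j\sup|\tilde\sigma\tilde X_j'|\le4\tilde\sigma\tilde m\tilde R^2\le C/N$. Its conditions therefore hold with probability at least $1/2$. Independence proves (11).

**Population.** Suppose that $\mathcal A$ occurs. The functions $\sigma X_j$ and $\tilde\sigma\tilde X_j$ have mean zero over a period, so they are bounded in absolute value by $\pi\gamma/4<\gamma$.

Let $S$ be the affine function with $S(0)=r_++\gamma$ and $S(1)=r_-/4$. Its slope lies in $[-1,-\gamma]$. Coarse class $j$ has weight $1/(2m)$, VOT $\theta j/m$, and
$$\Pr[V_x(w_-)>t\mid\text{class }j]=S(t)+\sigma X_j(t),\qquad-\theta\le t\le1.$$
This function takes values in $(0,r_++3\gamma]$ and has slope in $[-2,0]$. Extend it linearly to the value 1 at $-\theta-1$ and the value 0 at 2. Define the fine classes in the same way, with weights $1/(2\tilde m)$.

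The resulting population satisfies $|G(z)-G(z')|\le4\|z-z'\|$, and hence (4). It satisfies (5) because
$$G(0,w)\ge S(0)-\gamma=r_+,\qquad G(1,w)\le r_-/4+2\gamma\le r_-/2.$$
Two drivers can cross only if their values $V_x(w_-)$ differ by at most $\theta$. These values have density at most 2, so $\kappa(\mu)\le4\theta\le\kappa$. Thus $\mu\in\mathcal P(\kappa)$.

For $z=(u,v)\in[0,1]^2$ we have
$$G(z)=G_0(z)+\tfrac12\sigma Y(z)+\tfrac12\tilde\sigma\tilde Y(z), \tag{12}$$
where $G_0$ is a deterministic affine function.

**Consequences of a small loss.** Fix a deterministic scheme, and let it charge zero on any history where it is undefined. We can then run the closed loop with formula (12) for every outcome, inside or outside $\mathcal A$. Put $y_n=p_n-r_n$. The point $z_n=(u_n,v_n)$ is a measurable function of $y_1,\dots,y_{n-1}$.

Let $Z=\varepsilon(\theta N)^{1/4}$, where $\varepsilon\in(0,1]$ will be chosen below. Let $\mathcal B$ be the event that $\mathcal A$ occurs and the resulting population gives $J\le q_-\Delta tZ/2$.

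On $\mathcal B$, Lemma 2.1(a) gives $z_n\in[0,1]^2$ for large $N$. So the actual loop coincides with the loop driven by (12). Moreover, the following three properties hold.

1. $\sum_n|y_n|\le Z$. This follows from (3).

2. All the points $z_n$ are $\Gamma/\tilde R$-separated. Indeed, $p_n-r_n\le4\gamma$, so Lemma 2.1(b) gives $v_{n+1}-v_n\ge w_0T/(2N)$.

3. The points with $|y_n|\le\gamma/(4P)$ are $\Gamma/R$-separated. If two such indices differ modulo $P$, their shares differ by at least $\gamma/(2P)$, so their points are at least $\gamma/(8P)$ apart. If they agree modulo $P$, their points are at least $\theta Pw_0T/(2N)\ge w_0T/(2P)$ apart.

Let $\mathcal T\subset\mathbb R^N$ be the set of vectors $y$ whose points $z_n$ lie in $[0,1]^2$ and which have these three properties. Then $\Pr(\mathcal B)\le\Pr(y\in\mathcal T)$.

**A determinant bound.** For $y\in\mathcal T$, let $\Sigma(y)$ be the covariance matrix of (12) at the fixed points $z_1,\dots,z_N$ determined by $y$. It is the sum of a coarse and a fine covariance matrix.

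By property 2 and Lemma 6.2, all eigenvalues of $\Sigma(y)$ are at least $cN^{-12}$. By property 1, the number of indices excluded from property 3 is at most
$$4PZ/\gamma\le CN(\theta N)^{-1/4}\le CN/\ln N.$$

Apply Lemma 6.2 to the coarse family at the remaining indices. The corresponding principal submatrix has all eigenvalues at least $c\sigma^2R/m$. This is at least $\delta^2$, where $\delta=c\,\theta^{1/4}N^{-3/4}\le1$. By eigenvalue interlacing, all but $CN/\ln N$ eigenvalues of $\Sigma(y)$ are at least $\delta^2$. Therefore
$$\sqrt{\det\Sigma(y)}\ge\delta^N(cN^{-6})^{CN/\ln N}\ge\delta^Ne^{-CN}. \tag{13}$$

**Probability of a small loss.** Write (12) as $G_0(z)+\langle\xi,\varphi(z)\rangle$, where $\xi$ is the standard normal vector of all coefficients. Each $z_n$ is determined by the preceding observations. By induction, given $y_1,\dots,y_{n-1}$, the vector $\xi$ is normal, and its covariance is the projection onto the orthogonal complement of $\varphi(z_1),\dots,\varphi(z_{n-1})$.

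Thus $y_n$ is conditionally normal. Its standard deviation is the distance from $\varphi(z_n)$ to the span of the earlier vectors. The product of these distances is $\sqrt{\det\Sigma(y)}$, which is positive on $\mathcal T$. Multiplying the conditional densities shows that, on $\mathcal T$, the law of $y$ has density at most $(\det\Sigma(y))^{-1/2}$.

By property 1, the volume of $\mathcal T$ is at most $(2Z)^N/N!$. With (13), this gives
$$\Pr(\mathcal B)\le\Big(\frac{2eZ}{N\delta}\Big)^Ne^{CN}\le(C\varepsilon)^N,$$
where $C$ does not depend on $\varepsilon$.

By (11), a sufficiently small constant $\varepsilon$ makes $\Pr(\mathcal B\mid\mathcal A)\le1/2$. If the population is drawn conditionally on $\mathcal A$, the average loss is therefore at least
$$q_-\Delta tZ/4\ge c\,\Delta t(\kappa N)^{1/4}.\qquad∎$$

*Proof of Theorem 4.1.* The upper bound is Theorem 5.4. Since $\mathcal P(0)\subset\mathcal P(\kappa)$, Theorem 6.1 gives the lower bound when $(\kappa N)^{1/4}<\ln N$. Theorem 6.3 gives it otherwise. Both examples use a fixed demand pattern, which may be disclosed to the scheme together with $\kappa$. ∎

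## 7 Conclusion

We determined, up to a logarithmic factor, the loss that a HOT operator must accept when the lane-choice model is unknown. The setting is the point queue model with exact measurements, Hölder continuous choices, and an adequate price range. In the affine model of (Jin et al., 2024), drivers keep their order in willingness to pay, and the worst-case loss has order $\Delta t\ln(1/\Delta t)$. When a fixed fraction of driver pairs may change order, it has order $\Delta t^{3/4}$, up to a logarithmic factor. One scheme adapts to both situations. It also has loss $O(\Delta t\ln(1/\Delta t))$ at almost every constant demand level above capacity.

Several questions remain open.

- The two bounds on the crossing term differ by a factor $(\ln N)^{3/4}$. We do not know whether any part of this factor is necessary.
- The worst cases use rapidly varying demands and specially constructed populations. They do not show that a particular family, such as mixed logit, has loss $\Delta t^{3/4}$.
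- The model treats drivers as a continuum. Random individual choices and detector errors would add further losses and limit the benefit of frequent updates.
- The synthetic population has polynomial size but is large, and we have not tested the scheme numerically. A smaller representation with the same guarantee would be needed in practice.
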